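# A Short Proof of a Sharp Error Bound for Constraints Penalized Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main guarantee for Constraints Penalized Q-Learning (CPQ), Theorem 2 of Xu, Zhan, and Zhu (2022). As printed, that theorem is false, so it cannot be proved at full strength. We state the hypotheses it needs and prove a corrected version using one Jensen inequality and one contraction. The new bound has horizon factor $(1-\gamma)^{-1}$ in place of $(1-\gamma)^{-3}$, and it is attained. Under these hypotheses, our proof therefore gives the printed inequality, with its printed constant, at every parameter value for which that inequality is valid. Examples with at most two states show why the hypotheses are needed.

## 1 Introduction

Safe offline reinforcement learning (RL) seeks a policy that earns high reward within a cost budget, using only a fixed dataset. CPQ does this with a filter. It inflates the estimated cost of rare actions and ignores every action whose estimated cost exceeds the budget. Its main theorem says that small regression errors lead to a safe and nearly optimal value. How much machinery does such a guarantee require?

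Xu, Zhan, and Zhu sketch an argument in three stages. They convert the performance gap into a filtered gap between Q-functions, propagate two Bellman residuals, and change measure by bounding a concentration constant. The details are deferred to an appendix that is absent from the arXiv text we worked from. We know of no other proof.

Our observation is that their bound already pays for the least frequent state in the data. At that price, a mean-square error controls the error at each individual state. The classical sup-norm argument for approximate value iteration then applies, and no distribution has to be followed through time.

The resulting bound is sharp, so it also determines exactly when the printed constant is correct. We do not prove the printed statement in its full generality, since we give counterexamples to it.

## 2 Related Work

### 2.1 Safe Reinforcement Learning

Optimal policies of constrained Markov decision processes (CMDPs) may need to randomize (Altman 1999). Kalweit et al. (2020) restrict the Q-learning backup to safe actions. Lee, Sedwards, and Czarnecki (2021) show that thresholding a policy-dependent safety critic can cause oscillation. Two examples in Section 6 adapt these known effects, randomization and oscillation, to CPQ. Offline guarantees for different, Lagrangian algorithms appear in Le, Voloshin, and Yue (2019) and Hong, Li, and Tewari (2023).

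### 2.2 Offline Reinforcement Learning

The closest analysis is that of Liu et al. (2020), whose outline the CPQ sketch shares. They study indicator-filtered backups through an auxiliary absorbing MDP, a projection of policies, and a change of measure. Their filter thresholds the data density, and their bounds do not involve the least frequent state. Our argument does not replace theirs in that setting.

Kumar et al. (2019) study backups restricted to a policy class. Our quantities $g$ and $\Delta$ are variants of their minimum visitation probability and suboptimality constant. The contraction argument is classical (Bertsekas and Tsitsiklis 1996; see also Fu et al. 2019, Theorem B.1), as is the passage to the return of a greedy policy (Singh and Yee 1994). Our contribution is the reduction of CPQ to that argument, together with the sharp bound and the counterexamples.

## 3 Preliminary

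### 3.1 Background

Consider a CMDP with bounded reward $r\ge0$, bounded cost $c\ge 0$, transition kernel $P$, discount $\gamma\in(0,1)$, and cost limit $l>0$. The dataset $\mathcal B$ has distribution $\mu^\beta(s)\pi_\beta(a|s)$, where $\pi_\beta$ is the behavior policy and $\mu^\beta$ is its normalized discounted state distribution.

Like the original analysis, ours is tabular. We work on the finitely many state-action pairs of positive data probability. Every successor of such a pair again has $\mu^\beta>0$. We write

$$
f(s,\pi)=\sum_a\pi(a|s)f(s,a),\qquad (PV)(s,a)=\sum_{s'}P(s'|s,a)V(s'),
$$

$$
\|f\|^2=\sum_{s,a}\mu^\beta(s)\pi_\beta(a|s)f(s,a)^2,\qquad g=\min_{s\in\mathcal B}\mu^\beta(s),
$$

and $P^\pi f=P[f(\cdot,\pi)]$. The true values of a stationary policy satisfy $Q_r^\pi=r+\gamma PV_r^\pi$ and $V_r^\pi(s)=Q_r^\pi(s,\pi)$, and likewise for cost.

### 3.2 The Printed Statement

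Let $\hat V_r^k$ and $\hat V_c^k$ be the value estimates of CPQ at iteration $k$, and let $V_r^*$ be the value of the optimal safe policy on the dataset. Let $\epsilon\in(0,1)$ be the threshold for out-of-distribution actions.

The printed theorem assumes that two squared errors are at most $\delta$: that of the CPQ reward update and that of ordinary policy evaluation. It concludes that, at every $s\in\mathcal B$, $\lim_k\hat V_c^k\le l$ and

$$
\lim_{k\to\infty}|V_r^*-\hat V_r^k|\le U:=\frac{4\gamma}{(1-\gamma)^3}\left(\sqrt{\frac{1-\gamma}{\gamma}}+\sqrt{\frac{\epsilon}{g}}\right)\sqrt\delta. \tag{1}
$$

There, $g$ is minimized only over states visited by the policy. Section 6.3 explains why we use all dataset states.

Inequality (1) already fails with one state and one action, where neither the optimal policy nor $g$ is ambiguous. Take $r=2$, $c=0$, and let every reward estimate equal $1/(1-\gamma)$. Each reward update has residual $-1$, and exact policy evaluation has residual $0$. The hypotheses thus hold with $\delta=g=1$, and the left side of (1) is $1/(1-\gamma)>1$. But for $\gamma=0.01$ we have $U<0.46$ for every $\epsilon$. Section 6.2 gives counterexamples for every discount factor.

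## 4 Constraints Penalized Q-Learning

We recall the iteration of Xu, Zhan, and Zhu. An action is *accepted* at iteration $k$ if the filter $F_k(s,a)=\mathbf 1(\hat Q_c^k(s,a)\le l)$ equals $1$. The estimated values are $\hat V_r^k(s)=\hat Q_r^k(s,\pi_k)$ and $\hat V_c^k(s)=\hat Q_c^k(s,\pi_k)$. Both critics start nonnegative, and $\pi_0$ is obtained from Step 3.

**Step 1:** Let $\nu(\cdot|s)$ be a distribution over actions flagged as out-of-distribution, or zero if none is flagged. For a weight $\alpha\ge0$, the cost critic $\hat Q_c^k$ minimizes

$$
\|Q-c-\gamma P\hat V_c^{k-1}\|^2-\alpha\sum_s\mu^\beta(s)\,Q(s,\nu).
$$

**Step 2:** The reward critic is fitted to the filtered backup, with residual $e_k$:

$$
\hat Q_r^k=r+\gamma P^{\pi_{k-1}}\big(F_{k-1}\hat Q_r^{k-1}\big)+e_k .
$$

**Step 3:** At each state, $\pi_k$ maximizes $(F_k\hat Q_r^k)(s,\pi)$ over action distributions.

**Conventions** We take $\hat Q_r^k\ge0$. The regression targets are then nonnegative, so clipping at zero never increases a residual. We also break ties in Step 3 in favor of accepted actions. Without these conventions, Step 3 could select a rejected action even when an accepted one is available.

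## 5 Analysis

We first specify the comparison policy and the hypotheses. We then show how Step 1 provides coverage and prove the main bound.

**Notation** For a stationary comparison policy $\pi^*$, write $V_r^*$ and $Q_r^*$ for its true reward values. Put

$$
b=\sqrt{\delta/(\epsilon g)} .
$$

**Definition 1 (Admissible Policies).** *Let $\Pi_k$ be the set of policies that use only actions accepted at iteration $k$ and satisfy $\pi\le\pi_\beta/\epsilon$. The mismatch between $\pi^*$ and these sets is*

$$
\Delta_k=\max_s\Big|V_r^*(s)-\max_{\pi\in\Pi_k}Q_r^*(s,\pi)\Big|,\qquad \Delta=\limsup_{k\to\infty}\Delta_k .
$$

The original paper does not formally define its optimal safe policy on the dataset. We read it as follows. Suppose the filter eventually stops changing, so that $\Pi_k=\Pi\neq\emptyset$. The map $V\mapsto\max_{\pi\in\Pi}(r+\gamma PV)(\cdot,\pi)$ is a monotone $\gamma$-contraction. Since $\Pi$ constrains each state separately, one policy attains all the maxima at the fixed point. Its value is that fixed point, which dominates the value of every policy in $\Pi$.

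We call this the *optimal admissible policy*. For it, $\Delta_k=0$ for all large $k$. Any other choice of $\pi^*$, and any filter that keeps changing, is covered through $\Delta$.

**Assumption 1.** *For every $k$, (a) each state has an accepted action, and (b) $\pi_k\le\pi_\beta/\epsilon$.*

Part (a) is necessary for $\hat V_c^k\le l$ to hold at all states. Part (b) is the ratio condition $\pi_\beta/\pi\ge\epsilon$ that appears in the original sketch, imposed on the learned policies. For the asymptotic conclusions, it suffices that both hold from some iteration onward.

**Theorem 1.** *Let $h=\alpha\nu/(2\pi_\beta)$.*

1. *If $\pi_k=\pi$ for all large $k$, then $\hat Q_c^k\to Q_c^\pi+(I-\gamma P^\pi)^{-1}h\ge Q_c^\pi+h$.*
2. *Suppose $\nu(a|s)\ge\nu_0>0$ whenever $\pi_\beta(a|s)<\epsilon$, and $\alpha\ge2\epsilon l/\nu_0$. Then every action accepted at an iteration $k\ge1$ has $\pi_\beta(a|s)\ge\epsilon$.*

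*Proof.* The objective of Step 1 is a sum of quadratics, one for each pair $(s,a)$. Minimizing each gives

$$
\hat Q_c^k=c+h+\gamma P\hat V_c^{k-1}.
$$

For fixed $\pi$ this is policy evaluation with cost $c+h$. Since $(I-\gamma P^\pi)^{-1}h=\sum_{t\ge0}(\gamma P^\pi)^th\ge h$, part 1 follows.

For part 2, induction gives $\hat Q_c^k\ge h\ge0$ for $k\ge1$. If $\pi_\beta(a|s)<\epsilon$, then $h(s,a)>\alpha\nu_0/(2\epsilon)\ge l$, so the action is rejected. ∎

The identity in part 1 is due to Xu, Zhan, and Zhu and parallels a calculation of Kumar et al. (2020). In the situation of part 2, every policy that uses only accepted actions satisfies the bound in Assumption 1(b).

We now give the main theorem. Its proof is independent of Theorem 1 and does not need the printed hypothesis on ordinary policy evaluation.

**Theorem 2.** *Suppose Assumption 1 holds and $\|e_k\|^2\le\delta$ for all $k\ge 1$. Then, for every $s\in\mathcal B$,*

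$$
1)\ \ \hat V_c^k(s)\le l\ \text{ for all }k;\qquad 2)\ \ \limsup_{k\to\infty}|V_r^*(s)-\hat V_r^k(s)|\le\frac{b+\Delta}{1-\gamma}.
$$

*For the optimal admissible policy, the bound in 2) is $b/(1-\gamma)$. This is at most the printed bound $U$ whenever*

$$
(1-\gamma)^2\le4\gamma\epsilon+4\sqrt{\gamma(1-\gamma)\epsilon g}. \tag{2}
$$

*Proof.* In Step 3, rejected actions score $0$ and accepted actions score at least $0$. By Assumption 1(a) and the tie rule, $\pi_k$ uses only accepted actions. Averaging $\hat Q_c^k\le l$ over them proves 1).

By Assumption 1(b), it follows that $\pi_k\in\Pi_k$. The filter equals $1$ on the support of every admissible policy, so Steps 2 and 3 give

$$
\hat Q_r^k=r+\gamma P\hat V_r^{k-1}+e_k,\qquad \hat V_r^k(s)=\max_{\pi\in\Pi_k}\hat Q_r^k(s,\pi). \tag{3}
$$

For $\pi\in\Pi_k$, Jensen's inequality and the bounds $\pi\le\pi_\beta/\epsilon$ and $g\le\mu^\beta(s)$ give

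$$
e_k(s,\pi)^2\le\sum_a\pi(a|s)e_k(s,a)^2\le\frac{\mu^\beta(s)}{\epsilon g}\sum_a\pi_\beta(a|s)e_k(s,a)^2\le b^2 .
$$

Let $x_k=\|V_r^*-\hat V_r^k\|_\infty$. Subtracting $Q_r^*=r+\gamma PV_r^*$ from the first equation in (3) yields

$$
|\hat Q_r^k(s,\pi)-Q_r^*(s,\pi)|\le\gamma x_{k-1}+b\qquad\text{for all }\pi\in\Pi_k. \tag{4}
$$

The maxima of these two functions over $\Pi_k$ differ by at most the same amount. Hence

$$
x_k\le\gamma x_{k-1}+b+\Delta_k .
$$

Since $\Delta_k$ is bounded and $\gamma<1$, the sequence $x_k$ is bounded. Taking upper limits proves 2). The last assertion follows from the identity

$$
U=\frac{4\gamma\epsilon+4\sqrt{\gamma(1-\gamma)\epsilon g}}{(1-\gamma)^2}\cdot\frac{b}{1-\gamma}. \tag{5}
$$

∎

The printed theorem concerns estimated values. True values can be bounded as well.

**Corollary 1.** *Under the hypotheses of Theorem 2, with $\pi^*$ the optimal admissible policy,*

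$$
\limsup_{k\to\infty}\|V_r^*-V_r^{\pi_k}\|_\infty\le\frac{2b}{(1-\gamma)^2}.
$$

*If $\pi_k=\pi$ for all large $k$, then also $V_c^\pi\le l$ at every state.*

*Proof.* At each state,

$$
V_r^*-V_r^{\pi_k}=(V_r^*-\hat V_r^k)+(\hat Q_r^k-Q_r^*)(\cdot,\pi_k)+\gamma\big[P(V_r^*-V_r^{\pi_k})\big](\cdot,\pi_k).
$$

By (4), $(1-\gamma)\|V_r^*-V_r^{\pi_k}\|_\infty\le x_k+\gamma x_{k-1}+b$. The right side has upper limit at most $2b/(1-\gamma)$. For the cost, Theorems 1 and 2 give $V_c^\pi\le\lim_k\hat V_c^k\le l$. ∎

**Summary** CPQ is approximate value iteration over admissible policies, with error at most $b$ per step. Condition (2) holds for every $g$ once $\epsilon\ge(1-\gamma)^2/(4\gamma)$. For $\gamma=0.99$, this covers all $\epsilon\ge2.6\times10^{-5}$.

## 6 Examples

### 6.1 Settings

Every example below is a run of Steps 1–3 with $\nu=0$. Unless stated otherwise, $\hat Q_c^0=c$, the behavior policy is uniform, and $\epsilon=1/2$. Ordinary policy evaluation is performed exactly, so the second printed hypothesis always holds.

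### 6.2 Comparison with the Printed Bound

The minimum of a positive probability vector lies in $(0,\tfrac12]\cup\{1\}$, so the next result covers every possible $g$.

**Theorem 3.** *Let $\gamma,\epsilon\in(0,1)$, $\delta>0$, and $g\in(0,\tfrac12]\cup\{1\}$. There is a run satisfying the hypotheses of Theorem 2, with a constant filter and $\Delta=0$, in which $V_r^*(s)-\hat V_r^k(s)=b/(1-\gamma)$ at some state for all $k$. Consequently, (1) can fail whenever (2) fails.*

*Proof.* Let $s$ be an absorbing state with initial probability $g$ and two actions:

| Action | $\pi_\beta$ | Reward | Cost |
|---|---|---|---|
| $a$ | $\epsilon$ | $1+b$ | $0$ |
| $a'$ | $1-\epsilon$ | $1$ | $2l$ |

If $g<1$, put the remaining initial probability on a second absorbing state with one action, reward $1$, and cost $0$. Then $\mu^\beta$ equals the initial distribution.

Set $\hat Q_r^k\equiv1/(1-\gamma)$. By induction, $\hat Q_c^k=c$, the policy $\pi_k$ chooses $a$, and $\hat V_c^k=0$. Thus Assumption 1 holds. The residual $e_k=1-r$ equals $-b$ at $(s,a)$ and vanishes elsewhere, so $\|e_k\|^2=g\epsilon b^2=\delta$.

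Always choosing $a$ is optimal, and $V_r^*(s)=(1+b)/(1-\gamma)$. The error is therefore $b/(1-\gamma)$. By (5), this exceeds $U$ exactly when (2) fails. ∎

Here the optimal admissible policy is also the constrained and the unconstrained optimum. It visits every state, so the two definitions of $g$ agree. For instance, $\gamma=1/2$, $\epsilon=0.01$, and $g=\delta=1$ give an error of $20$, while $U=17.6$. For any fixed $\gamma$, condition (2) fails when $\epsilon$ is small enough.

### 6.3 Sensitivity to the Hypotheses

The following failures occur for every $\gamma$, including when (2) holds.

**No accepted action.** Take two equally likely absorbing states with one action each, and costs $0$ and $2(1-\gamma)l$. The only policy has expected discounted cost $l$, so the CMDP is feasible. Yet $\hat V_c^k\to2l$ at the second state. The safety claim therefore needs Assumption 1(a).

**No coverage.** In the example of Theorem 3, keep the rewards and $\epsilon$ fixed and let $\pi_\beta(a|s)\to0$. The squared residual tends to $0$ while the value error is unchanged. Assumption 1(b) therefore cannot be dropped.

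**Comparison with the CMDP optimum.** Let the initial state have two actions with reward-cost pairs $(1,0)$ and $(3,2l)$. Both lead to an absorbing state with zero reward and cost. The critics $\hat Q_r^k=r$ and $\hat Q_c^k=c$ are exact, so $\delta=0$, and CPQ obtains value $1$. The constrained optimum mixes the two actions equally and obtains $2$. A mismatch term such as $\Delta$ is therefore needed for this comparison policy.

**A filter that keeps changing.** Take one state with actions $a$ and $a'$, whose reward-cost pairs are $(2,(1-\gamma^2)l)$ and $(1,0)$. Start from $\hat Q_r^0=r$ and $\hat Q_c^0=(l,0)$, so that $\hat V_c^0=l$, and use exact updates.

If $\hat V_c^{k-1}=l$, then $a$ has estimated cost $(1+\gamma-\gamma^2)l>l$. So $a'$ is chosen and $\hat V_c^k=\gamma l$. At the next iteration, $a$ has estimated cost $l$ and is chosen again. Thus $\hat V_r^k-\gamma\hat V_r^{k-1}$ alternates between $1$ and $2$, and $\hat V_r^k$ has no limit. Since $\delta=0$, no choice of $V_r^*$ satisfies (1).

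**Minimizing $g$ over visited states only.** Let all costs be zero. At the initial state $s_0$, action $a$ earns $1$ and stays. Action $a'$ earns $0$, moves to $s_1$ with probability $p$, and otherwise stays. The state $s_1$ is absorbing, with one action and reward $1$. Set

$$
\hat Q_r^k(s_0,a)=\frac1{1-\gamma},\qquad \hat Q_r^k(s_0,a')=\frac{\gamma(1-p)}{1-\gamma},\qquad \hat Q_r^k(s_1,\cdot)=0 .
$$

The only nonzero residual is $-1$ at $s_1$, so $\delta=\mu^\beta(s_1)\to0$ as $p\to0$. The learned policy visits only $s_0$, so the printed $g$ tends to $1$ and $U\to0$. The error at $s_1\in\mathcal B$ remains $1/(1-\gamma)$.

## 7 Conclusions and Future Work

Once its hypotheses are made explicit, the CPQ guarantee follows from Jensen's inequality and a scalar recursion. The worst-case asymptotic error against the optimal admissible policy is exactly $\sqrt{\delta/(\epsilon g)}/(1-\gamma)$, and the printed constant is valid exactly under condition (2).

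Our analysis treats the tabular iteration with exact policy improvement and does not cover the neural implementation. It would be useful to find checkable conditions under which the filter settles and leaves an accepted action at every state.
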